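# A SHORT PROOF OF THE HALL–MARRON LOWER BOUND FOR BANDWIDTH SELECTION

Claude

*Autonomous unpublished manuscript*

Hall and Marron showed that no data-driven bandwidth can approach the minimizer of integrated square error at a relative rate faster than $n^{-1/10}$, nor attain the minimal error at a relative rate faster than $n^{-1/5}$. A short, self-contained proof is given. It uses mixtures of two fixed normal densities, Plancherel's identity and second moments. A separate argument covers kernels with nonzero mean, which the original statement allows but the original proof does not treat.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ from a density $f$, the kernel estimator with kernel $K$ and bandwidth $h>0$ is

$$\hat f_h(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big).$$

Its integrated square error is

$$\Delta(h,f)=\int[\hat f_h(x)-f(x)]^2\,dx.$$

The bandwidth $\hat h_f$ that minimizes this error depends on $f$, and one may ask how closely a function of the data alone can follow it.

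Least squares cross-validation is asymptotically optimal for this purpose (Hall (1983), Stone (1984)), but it converges slowly. For a symmetric probability kernel, its relative errors are of order $n^{-1/10}$ in the bandwidth and $n^{-1/5}$ in $\Delta$ (Hall and Marron (1987b)). Hall and Marron (1987a) proved that no selector improves on these rates. Their proof averages over about $2^{n^{1/5}}$ densities and applies the Berry–Esseen theorem to the posterior distribution. It also needs high-moment inequalities on fine grids of bandwidths, and uniform versions of the asymptotic theory of cross-validation.

The closest later work is that of Hall and Marron (1991), who showed that the $n^{-1/10}$ barrier persists for very smooth densities, and of Hall and Johnstone (1992), who related it to the estimation of a quadratic functional. The use of smooth alternatives at distance $n^{-1/2}$ comes from those papers. Their arguments still rest on the asymptotic theory of $\hat h_f$. Placing many equally spaced alternatives on a segment, so as to drive an error probability to one, is a device of Stone (1980). Fourier analysis of bandwidth criteria appears in Rice (1984) and Stone (1984). (These attributions of technique are from memory. No result of the papers cited is used below.)

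The simplification in this paper is that no asymptotic theory of $\hat h_f$ is needed. A successful bandwidth must nearly annihilate $\partial\Delta/\partial h$. For a fixed sample this derivative is an *affine* function of $f$, so along a suitable segment of densities it can be small only on a short subsegment.

Section 2 states the theorem and Section 3 comments on the proof. Section 4 gives a local form of the result, which is proved in Sections 5–7 and Appendix A. Appendix B treats kernels with nonzero mean.

## 2. Main theorem

Fix $B>0$, and write $\mathscr F$ for the set of twice differentiable densities with $\sup|f''|\le B$. Let $K$ be a probability density that has compact support and two continuous derivatives.

Bandwidths are positive throughout. By $\hat h_f$ we mean any measurable choice of minimizer of $\Delta(\cdot,f)$ on $(0,\infty)$. It may be defined arbitrarily when there is no minimizer; one exists on all the events used below.

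**THEOREM 2.1** (Hall and Marron (1987a)). *Every measurable selector $\hat h=\hat h(X_1,\dots,X_n)$ satisfies*

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\sup_{f\in\mathscr F}P_f\left[\left|\frac{\hat h-\hat h_f}{\hat h_f}\right|>\varepsilon n^{-1/10}\right]=1,$$

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\sup_{f\in\mathscr F}P_f\left[\left|\frac{\Delta(\hat h,f)-\Delta(\hat h_f,f)}{\Delta(\hat h_f,f)}\right|>\varepsilon n^{-1/5}\right]=1.$$

The two assertions will be proved together. Let $\mathscr S_f(\varepsilon)$ be the event that at least one of the following inequalities holds:

$$|\hat h-\hat h_f|\le\varepsilon n^{-1/10}\hat h_f,\tag{2.1}$$

$$\Delta(\hat h,f)\le(1+\varepsilon n^{-1/5})\Delta(\hat h_f,f).\tag{2.2}$$

It suffices to show that

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\inf_{f\in\mathscr F}P_f[\mathscr S_f(\varepsilon)]=0.\tag{2.3}$$

## 3. Remarks

**REMARK 3.1.** The main argument needs only the order of magnitude of $\hat h_f$ and an upper bound on the curvature of $\Delta$. It does not require uniqueness, consistency or a stochastic expansion of $\hat h_f$. No central limit theorem or discretization in $h$ is involved. Uniformity in $h$ comes from pointwise bounds on the Fourier transform of $K$.

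**REMARK 3.2.** The original statement asks that $K''$ be Hölder continuous. That condition is not used here.

**REMARK 3.3.** The original statement does not require $\int uK(u)\,du=0$, but its proof does. Lemma 6.1 of Hall and Marron (1987a) asserts that the minimizer of mean integrated square error has order $n^{-1/5}$, whereas for a kernel with nonzero mean the order is $n^{-1/3}$. The replacement for that proof is therefore Sections 5–7 with Appendix A. Appendix B is included so that the theorem is established exactly as stated.

## 4. A smaller class

For a kernel with mean zero, the bound already holds in a one-parameter family. Put $\tau=B^{-1/3}$, and let $f_0$ and $f_*$ be the centered normal densities with variances $2\tau^2$ and $\tau^2$. Define

$$f_\theta=f_0+\theta n^{-1/2}(f_*-f_0),\qquad0\le\theta\le1.$$

These mixtures belong to $\mathscr F$. Since $f_*\le\sqrt2f_0$, we have $|f_*-f_0|\le f_0$, and so

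$$\int(f_\theta-f_0)^2/f_0\le1/n.\tag{4.1}$$

Abbreviate $P_{f_\theta}$ to $P_\theta$ and $\mathscr S_{f_\theta}(\varepsilon)$ to $\mathscr S_\theta$.

**THEOREM 4.1.** *Suppose that $\int uK(u)\,du=0$. There is a $c_0=c_0(K,B)>0$ such that, for every selector $\hat h$, every integer $N\ge1$ and every $0<\varepsilon\le c_0N^{-2}$,*

$$\limsup_{n\to\infty}\frac1N\sum_{j=1}^NP_{j/N}[\mathscr S_{j/N}]\le(e/N)^{1/2}.$$

As $N$ is arbitrary, this gives (2.3), and hence Theorem 2.1, for all kernels with mean zero.

## 5. Proof of Theorem 4.1

Here and in Section 7, $c$ and $C$ are positive constants that depend only on $K$ and $B$ and may change from line to line. Put $b=n^{-1/5}$ and rescale the error by setting

$$Q_\theta(s)=2\pi b^{-4}\Delta(bs,f_\theta),\qquad s>0.$$

The following lemma is proved in Section 7.

**LEMMA 5.1.** *There are a constant $A\ge1$ and events $\mathscr E_n$ with $P_0[\mathscr E_n]\to1$ such that, for large $n$, the following hold on $\mathscr E_n$ for all $\theta,\theta'\in[0,1]$:*

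$$Q_\theta(1)\le C,\qquad\{s:Q_\theta(s)\le2Q_\theta(1)\}\subset[1/A,A],\tag{5.1}$$

*and, for all $s$ in $I=[1/(4A),4A]$,*

$$|Q_\theta''(s)|\le C,\tag{5.2}$$

$$|Q_\theta'(s)-Q_{\theta'}'(s)|\ge c\,b^{1/2}|\theta-\theta'|.\tag{5.3}$$

Let $\varepsilon\le1/2$, let $n$ be large, and work on $\mathscr E_n$. By (5.1) and continuity, $Q_\theta$ attains its minimum, and its minimizer $s_\theta=\hat h_{f_\theta}/b$ lies in $[1/A,A]$. Put $\hat s=\hat h/b$ and $\eta=(\varepsilon b)^{1/2}$. We claim that

$$\mathscr S_\theta\quad\text{implies}\quad\hat s\in I\ \text{ and }\ |Q_\theta'(\hat s)|\le C\eta.\tag{5.4}$$

If (2.1) holds, then $|\hat s-s_\theta|\le\varepsilon b^{1/2}s_\theta$. Hence $\hat s\in I$, and (5.4) follows from $Q_\theta'(s_\theta)=0$ and (5.2).

If (2.2) holds, then (5.1) gives $\hat s\in[1/A,A]$ and $Q_\theta(\hat s)\le Q_\theta(s_\theta)+C\eta^2$. Take a step of length $\eta$ downhill from $\hat s$. By Taylor's formula and (5.2),

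$$Q_\theta(s_\theta)\le Q_\theta(\hat s)-\eta|Q_\theta'(\hat s)|+C\eta^2.$$

Adding the last two inequalities gives (5.4) again.

Now suppose that $\mathscr S_\theta$ and $\mathscr S_{\theta'}$ both occur. Since $\hat s$ does not depend on $\theta$, (5.3) and (5.4) give $|\theta-\theta'|\le C\varepsilon^{1/2}$. For small enough $c_0$ this is less than $1/N$. The events $\mathscr S_{j/N}\cap\mathscr E_n$, $1\le j\le N$, are then disjoint, and the theorem follows from (4.1) and Lemma 6.1 below. $\square$

## 6. Statement of additional lemmas

Both lemmas are standard second-moment calculations, and are proved in Appendix A.

**LEMMA 6.1.** *Let $p_0,\dots,p_N$ be densities with $\int(p_j-p_0)^2/p_0\le1/n$, where $0/0=0$. If the events $\mathscr A_1\cap\mathscr E,\dots,\mathscr A_N\cap\mathscr E$ are disjoint, then*

$$\frac1N\sum_{j=1}^NP_{p_j}[\mathscr A_j]\le\big\{e\big(N^{-1}+P_{p_0}[\mathscr E^c]\big)\big\}^{1/2}.$$

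Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $\hat\varphi(t)=n^{-1}\sum_je^{itX_j}$ for the empirical characteristic function.

**LEMMA 6.2.** *Let $f\in L^2$ be a density with characteristic function $\varphi$, and put $\xi=n^{1/2}(\hat\varphi-\varphi)$. For every real even $v\in L^1\cap L^2$,*

$$E_f\left|\int v(t)\big(|\xi(t)|^2-1\big)\,dt\right|\le5\|v\|\,\|\varphi\|.$$

Two facts about $k(x)=\int e^{ixu}K(u)\,du$ will also be used. By Plancherel's identity,

$$2\pi\Delta(h,f)=\int|k(ht)\hat\varphi(t)-\varphi(t)|^2\,dt.\tag{6.1}$$

Since $u^jK(u)$ has compact support and two continuous derivatives, two integrations by parts give

$$|k^{(j)}(x)|\le C/(1+x^2),\qquad j=0,1,2.\tag{6.2}$$

## 7. Proof of Lemma 5.1

Let $\sigma^2=\int u^2K(u)\,du$. As $K$ has mean zero, for all real $x$,

$$c\min(x^2,1)\le|1-k(x)|\le Cx^2,\qquad|k'(x)|\le C|x|,\qquad|k'(x)+\sigma^2x|\le Cx^2.\tag{7.1}$$

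The upper bounds are Taylor's formula. The lower bound holds because $1-\operatorname{Re}k(x)$ is continuous, is positive for $x\ne0$, is asymptotic to $\sigma^2x^2/2$ at zero, and tends to one at infinity.

The Fourier transforms of $f_0$ and $f_*-f_0$ are

$$\varphi_0(t)=e^{-\tau^2t^2},\qquad\psi(t)=e^{-\tau^2t^2/2}-e^{-\tau^2t^2}\ge0.$$

Put $z=b^{-2}(\hat\varphi-\varphi_0)$ and $\omega(t)=(1+b^2t^2)^{1/2}$. Since $n^{-1/2}=b^{5/2}$, formula (6.1) reads $Q_\theta(s)=\int|r(s,t)|^2\,dt$, where

$$r(s,t)=k(bst)z(t)+b^{-2}[k(bst)-1]\varphi_0(t)-\theta b^{1/2}\psi(t).\tag{7.2}$$

Under $P_0$ we have $|z|^2=b|\xi|^2$. Lemma 6.2, applied to $t\mapsto bv(bt)$, shows that $\int v(bt)|z(t)|^2dt=\int v+O_p(b^{1/2})$ for each fixed $v$ as in that lemma. So for any fixed $M>0$ the event

$$\mathscr E_n=\left\{\|z/\omega\|^2\le4,\quad\int_{|bt|\le M}|z(t)|^2\,dt\ge M\right\}$$

has $P_0$-probability tending to one, the two limits being $\pi$ and $2M$. The value of $M$ is chosen below. The rest of the proof takes place on $\mathscr E_n$ and is deterministic.

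*Proof of (5.1).* Let $U(s)$ and $W(s)$ be the $L^2$ norms of the first two terms in (7.2). Then

$$|U(s)-W(s)|-\|\psi\|\le Q_\theta(s)^{1/2}\le U(s)+W(s)+\|\psi\|.$$

For $s\ge1$, (6.2) gives $U(s)\le C\|z/\omega\|\le C$. For $s\le1$, (7.1) gives $W(s)\le C$. In particular $Q_\theta(1)\le C$.

Suppose that $Q_\theta(s)\le2Q_\theta(1)$. Then one of $U(s)$, $W(s)$ is bounded, and so is their difference. Hence both are at most a constant $C_1$, which does not depend on $M$. Fix $M>4C_1^2$, and choose $x_0>0$ with $|k|\ge1/2$ on $[-x_0,x_0]$.

If $s\le x_0/M$, then $U(s)^2\ge M/4>C_1^2$, which is impossible. So $s$ is bounded below. Integrating over $1\le t\le2$ and using (7.1) gives $C_1\ge W(s)\ge c\min(s^2,b^{-2})$. So for large $n$, $s$ is bounded above.

*Proof of (5.2).* Put

$$m(t)=|z(t)|/\omega(t)+(1+|t|)^3[\varphi_0(t)+\psi(t)],$$

so that $\|m\|\le C$. Let $s\in I$ and $j\in\{0,1,2\}$. By (6.2), the $j$th $s$-derivative of the first term in (7.2) has modulus at most $C\omega^{j-2}|z|$. By (7.1) and (6.2), that of the second term has modulus at most $Ct^2\varphi_0$. Since $1\le\omega\le1+|t|$, it follows that

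$$|\partial_s^jr|\le C\omega^{j-1}m.$$

Thus $|r|^2$ and its first two $s$-derivatives are dominated by $Cm^2$. We may differentiate under the integral sign, and

$$|Q_\theta''(s)|\le2\int\big(|\partial_sr|^2+|r|\,|\partial_s^2r|\big)\,dt\le C\|m\|^2\le C.$$

*Proof of (5.3).* When the square in (6.1) is expanded, the only term of $Q_\theta(s)$ that involves both $s$ and $\theta$ is

$$-2\theta b^{-3/2}\operatorname{Re}\int k(bst)\hat\varphi(t)\psi(t)\,dt.$$

Differentiate it, and use (7.1) and $|\hat\varphi|\le1$. Uniformly in $s\in I$,

$$Q_\theta'(s)-Q_{\theta'}'(s)=2(\theta-\theta')b^{1/2}\left[s\sigma^2\operatorname{Re}\int t^2\hat\varphi\,\psi\,dt+O(b)\right].$$

Now $\hat\varphi=\varphi_0+b^2z$, and $|\int t^2z\psi\,dt|\le\|z/\omega\|\,\|t^2\omega\psi\|\le C$. The bracket is therefore $s\sigma^2\int t^2\varphi_0\psi\,dt+O(b)$, which exceeds a positive constant for large $n$. $\square$

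## APPENDIX A

### Proofs of the lemmas in Section 6

**PROOF OF LEMMA 6.1.** Under $P_{p_0}$, the likelihood ratio $\prod_lp_j(X_l)/p_0(X_l)$ has second moment at most $(1+1/n)^n\le e$. By the Cauchy–Schwarz inequality, $P_{p_j}[\mathscr A_j]\le(eP_{p_0}[\mathscr A_j])^{1/2}$. Disjointness gives $\sum_jP_{p_0}[\mathscr A_j]\le1+NP_{p_0}[\mathscr E^c]$. Now average over $j$ and use concavity of the square root. $\square$

**PROOF OF LEMMA 6.2.** The integral equals $n^{-1}\sum_{j,l}H(X_j,X_l)$, where

$$H(x,y)=\int v(t)\,[e^{itx}-\varphi(t)]\,\overline{[e^{ity}-\varphi(t)]}\,dt,$$

minus $\int v$. The diagonal terms satisfy $|H(x,x)-\int v|\le3\int|v\varphi|\le3\|v\|\,\|\varphi\|$.

Let $\hat v(x)=\int v(t)e^{itx}dt$, which is real and even. The variable $H(X_1,X_2)$ is obtained from $\hat v(X_1-X_2)$ by centering in each argument, and this operation is an orthogonal projection. The density of $X_1-X_2$ is at most $\|f\|^2$, so

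$$E_fH(X_1,X_2)^2\le\|f\|^2\|\hat v\|^2=\|\varphi\|^2\|v\|^2.$$

The variables $H(X_j,X_l)$, $j<l$, are orthogonal. Hence $n^{-1}\sum_{j\ne l}H(X_j,X_l)$ has second moment at most $2\|\varphi\|^2\|v\|^2$. Finally, $3+\sqrt2<5$. $\square$

## APPENDIX B

### Kernels with nonzero mean

Here (2.3) is proved with no condition on the mean of $K$, using only Section 6. We construct a density whose error curve has $N$ tied minima. Perturbations too small to be identified then decide which minimum is lowest.

**The densities.** Fix $N$. For large $\lambda$ put

$$L=\lambda^{2N+2},\qquad w=L^2,\qquad T=wn^{2/5},\qquad\delta=(LT)^{1/2}/5=L^{3/2}n^{1/5}/5.$$

Let $t_\nu=\lambda^\nu T$ for $1\le\nu\le2N+1$, and let $t_*=t_{2N+1}=LT/\lambda$. *In this appendix all order symbols refer to $\lambda\to\infty$, uniformly in $n\ge L^{10}$ and in $h$.* Thus

$$w+n^{1/5}+t_*^{1/2}=o(\delta),\qquad\delta=o(T).\tag{B.1}$$

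The Fejér density $u_a(x)=(1-\cos ax)/(\pi ax^2)$ has characteristic function $(1-|t|/a)_+$. Put $w_\nu=1$ for even $\nu$ and $w_\nu=w$ for odd $\nu$. Consider

$$f(x)=(1-L^{-1})u_1(x)+L^{-1}u_w(x)+\sum_\nu\Big(\frac{3\beta_\nu}{nw_\nu}\Big)^{1/2}u_{w_\nu}(x)\cos t_\nu x,\tag{B.2}$$

where $0\le\beta_\nu=O(t_\nu)$ for even $\nu$ and $0\le\beta_\nu\le2T$ for odd $\nu$. The coefficients in the sum are $O(L^{-3/2})$. So for large $\lambda$,

$$u_w/(2L)\le f\le u_1+2u_w/L,\qquad\sup f=O(L),\qquad\|f\|=O(1).\tag{B.3}$$

The $\nu$th summand has an even Fourier transform $\varphi_\nu\ge0$, supported on the band $\big||t|-t_\nu\big|\le w_\nu$, with $n\|\varphi_\nu\|^2=\beta_\nu$. These bands are disjoint from one another and from $[-w,w]$. In particular $f$ integrates to one.

Put $R=\|k\|^2$, $q=1-|1-k|^2$ and $\rho=k(\bar k-1)$. Then $q(0)=1$ and $\rho(0)=0$. By (6.2), $q$, $\rho$ and their first derivatives are bounded in modulus by $C/(1+x^2)$. Define

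$$G(h)=\sum_\nu\beta_\nu q(ht_\nu)-R/h.$$

**LEMMA B.1.** *For $f$ as in (B.2), under $P_f$,*

$$2\pi n\Delta(h,f)=\sum_\nu\beta_\nu-G(h)+J(h)+D(h),$$

*where $J\ge0$, $\sup_{h\le1/T}J(h)=o_p(\delta)$, and, simultaneously for all $h>0$,*

$$|D(h)|\le o_p(\delta)\max\{1,(ht_*)^{-1}\}+O_p(\delta)\sum_{\nu\text{ odd}}|\rho(ht_\nu)|.$$

**PROOF.** Let $\varphi$ and $\xi$ be as in Lemma 6.2, and note that $E_f|\xi(t)|^2\le1$. Multiply (6.1) by $n$, and let $J(h)$ be the contribution of $|t|\le w$. Since $|k(x)-1|\le C|x|$, for $h\le1/T$ we have

$$J(h)\le2\int_{-w}^w|\xi|^2+Cn(w/T)^2\|\varphi\|^2=O_p(w+n^{1/5})=o_p(\delta).$$

On $|t|>w$ the integrand is

$$|k(ht)|^2|\xi|^2+\sum_\nu\Big\{n[1-q(ht)]\varphi_\nu^2+2n^{1/2}\varphi_\nu\operatorname{Re}[\rho(ht)\xi]\Big\}.\tag{B.4}$$

The first term integrates to $R/h+V(h)+O_p(w)$, where

$$V(h)=\int_{\mathbb R}|k(ht)|^2\big(|\xi(t)|^2-1\big)\,dt.$$

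Lemma 6.2 with $v(t)=\partial_h|k(ht)|^2$ gives $E_f|V'(h)|=O(h^{-3/2})$. Since $V(\infty)=0$,

$$\sup_h\,\min(ht_*,1)|V(h)|\le\int_0^\infty\min(yt_*,1)|V'(y)|\,dy=O_p(t_*^{1/2})=o_p(\delta).$$

The terms of the sum in (B.4) are even in $t$, so consider $t>0$. On the $\nu$th band, replacing $ht$ by $ht_\nu$ changes $q$ and $\rho$ by $O(w/t_\nu)$, because $xq'(x)$ and $x\rho'(x)$ are bounded. Both $n\|\varphi_\nu\|^2$ and $n^{1/2}\int\varphi_\nu=(3\beta_\nu w_\nu)^{1/2}$ are $O(t_\nu)$. Hence the $\nu$th term integrates to

$$\beta_\nu[1-q(ht_\nu)]+4\operatorname{Re}[\rho(ht_\nu)Z_\nu]+O_p(w),\qquad Z_\nu=n^{1/2}\int_0^\infty\varphi_\nu\,\xi\,dt.$$

Here $Z_\nu$ is a centered, normalized sum of the independent variables $\gamma_\nu(X_j)$, where

$$\gamma_\nu(x)=n^{1/2}\int_0^\infty\varphi_\nu(t)e^{itx}dt=\pi(3\beta_\nu/w_\nu)^{1/2}u_{w_\nu}(x)e^{it_\nu x}.$$

So $E_f|Z_\nu|^2\le\int f|\gamma_\nu|^2$. For even $\nu$ this is at most $\sup|\gamma_\nu|^2=O(t_*)=o(\delta^2)$. For odd $\nu$ it is at most $\|\gamma_\nu\|^2\sup f=\pi\beta_\nu\sup f=O(\delta^2)$. Collecting terms and using (B.1) proves the lemma. $\square$

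**Tying the minima.** For $1\le j\le N$ let

$$I_j=\{h:\lambda^{-1/2}\le ht_{2j}\le\lambda^{1/2}\}.$$

These are disjoint subintervals of $[1/t_*,1/T]$. The function $xq(x)$ tends to zero at $0$ and at $\infty$, and has a positive maximum $\mu$ on $(0,\infty)$.

Take $\beta_\nu=T$ for odd $\nu$, and $\beta_{2j}=y_jt_{2j}$ with $y$ in the cube $[0,2R/\mu]^N$. Then

$$hG(h)=\sum_jy_j\,ht_{2j}\,q(ht_{2j})-R+O(1/\lambda).$$

So, uniformly in $y$, we have $hG(h)=-R+o(1)$ outside $\bigcup_jI_j$, while

$$F_j(y):=\max_{h\in I_j}hG(h)=\mu y_j-R+o(1).$$

For large $\lambda$ the continuous map $y\mapsto y-F(y)/\mu$ sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $F(y)=0$. Let $p_0$ and $G_0$ be the corresponding $f$ and $G$. Then

$$\max_{I_j}G_0=0\ \text{ for every }j,\qquad G_0(h)\le-R/(2h)\ \text{ outside }\textstyle\bigcup_jI_j.\tag{B.5}$$

**Breaking the tie.** Obtain $p_j$ from $p_0$ by setting $\beta_{2j-1}=T+\delta$ and $\beta_{2j+1}=T-\delta$. The sum $S=\sum_\nu\beta_\nu=O(t_*)$ is unchanged, and $G$ becomes

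$$G_j(h)=G_0(h)+\delta[q(ht_{2j-1})-q(ht_{2j+1})].$$

Since $|(T\pm\delta)^{1/2}-T^{1/2}|\le\delta T^{-1/2}$, we have $|p_j-p_0|\le2\delta\{3/(nwT)\}^{1/2}u_w$. By (B.3),

$$\int\frac{(p_j-p_0)^2}{p_0}\le\frac{24L\delta^2}{nwT}\le\frac1n.\tag{B.6}$$

Apply Lemma B.1 to $p_j$, distinguishing two ranges of $h$.

First let $h\ge1/T$ or $h\in\bigcup_lI_l$. Then $ht_*\ge1$, and each $ht_\nu$ with $\nu$ odd lies outside $(\lambda^{-1/2},\lambda^{1/2})$. Hence $D(h)=o_p(\delta)$. Within this range, $ht_{2j-1}<1<ht_{2j+1}$ holds exactly when $h\in I_j$. Therefore

$$2\pi n\Delta(h,p_j)-S=-G_0(h)-\delta1_{I_j}(h)+J(h)+o_p(\delta).$$

For all other $h$ we have $hT<1$. So $G_j-G_0$ and $D$ are $O_p(\delta/(hT))=o_p(1/h)$, and are dominated by $-G_0(h)\ge R/(2h)$.

Combining these facts with (B.5) and the bounds on $J$, we find that with $P_{p_j}$-probability $1-o(1)$,

$$\min_{h\in I_j}2\pi n\Delta(h,p_j)\le S-2\delta/3,\qquad\inf_{h\notin I_j}2\pi n\Delta(h,p_j)\ge S-\delta/3.$$

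On this event $\hat h_{p_j}\in I_j$. Since $S\le LT$ for large $\lambda$, every $h\notin I_j$ has relative excess error at least

$$\delta/(3LT)=L^{-3/2}n^{-1/5}/15.$$

So if $\varepsilon<L^{-3/2}/15$, either (2.1) or (2.2) forces $\hat h$ into the interval

$$\{h:\lambda^{-1/2}/2\le ht_{2j}\le2\lambda^{1/2}\}.$$

These $N$ intervals are disjoint when $\lambda>4$. Lemma 6.1, with $\mathscr E$ the whole sample space, and (B.6) now give

$$\frac1N\sum_{j=1}^NP_{p_j}[\mathscr S_{p_j}(\varepsilon)]\le(e/N)^{1/2}+o(1).\tag{B.7}$$

Fix $\lambda$ so large that the right side is at most $2N^{-1/2}$ for all $n\ge L^{10}$ and all selectors.

**Returning to $\mathscr F$.** Each $p_j''$ is bounded, because $p_j$ has a compactly supported characteristic function. Choose $a=a_n$ so large that all the densities $a^{-1}p_j(x/a)$ lie in $\mathscr F$. Dilating the density, the data and the bandwidth by $a$ divides $\Delta$ by $a$, and so preserves (2.1) and (2.2). Apply (B.7) to the selector $a^{-1}\hat h(aX_1,\dots,aX_n)$, with the minimizers rescaled in the same way. For all sufficiently small $\varepsilon$ this yields

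$$\limsup_{n\to\infty}\inf_{f\in\mathscr F}P_f[\mathscr S_f(\varepsilon)]\le2N^{-1/2}.$$

As $N$ is arbitrary, (2.3) follows, and Theorem 2.1 holds for every kernel of Section 2. $\square$

## REFERENCES

HALL, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11** 1156–1174.

HALL, P. and JOHNSTONE, I. (1992). Empirical functionals and efficient smoothing parameter selection (with discussion). *J. Roy. Statist. Soc. Ser. B* **54** 475–530.

HALL, P. and MARRON, J. S. (1987a). On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Ann. Statist.* **15** 163–181.

HALL, P. and MARRON, J. S. (1987b). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* **74** 567–581.

HALL, P. and MARRON, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields* **90** 149–173.

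RICE, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12** 1215–1230.

STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.

STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.
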